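# The Price of Regime Changes in Best-Arm Identification for CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Koolen and Juneja determined how many i.i.d. samples are needed to identify the arm with the smallest conditional value-at-risk (CVaR). We determine how far their result extends when each arm keeps its CVaR but may change its distribution, with probability at most $\rho$ per sample. For the mean and for value-at-risk (VaR), protection against such changes is asymptotically free. For CVaR, we give a lower bound and a matching algorithm for every $\rho>0$, and show that the i.i.d. constant is unattainable at every instance with positive continuous densities. We characterize exactly when identification is impossible. For small $\rho$, this happens below a CVaR gap of order $\rho^2$, whose constant we compute. For Pareto-type tails at a quantile level $\pi$ near $1$, the characteristic time acquires a term of exact order $\rho/(1-\pi)^2$ when the tail scales are within an explicit ratio. Any fixed $\rho>0$ can therefore nearly square it.

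## 1 Introduction

Tail risk is estimated from long records, since most observations say little about the tail. The loss distribution may change over such a record, and regime-switching models are a standard description of this [9]. We ask whether optimal procedures for comparing tail risks can tolerate changes that leave the risks themselves untouched.

In fixed-confidence best-arm identification, an algorithm samples $K$ arms and must name the best one with error probability at most $\delta$. Exact asymptotics as $\delta\to0$ are known for the mean [6, 1]. Agrawal, Koolen and Juneja [2] obtained them for CVaR under a moment bound, and also treated VaR. They note that stationarity and independence may hold only approximately. Their correctness proof uses supermartingales, which for the mean allow one to drop both assumptions. Degenne and Serré [4], building on a block rate of Ram and Ramdas, recently characterized optimal identification in general models, still with i.i.d. arms.

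A qualitative obstacle for CVaR is known: its level sets are not convex [13, 7]. Accordingly, the model-free backtests of Wang, Wang and Ziegel [11] require a VaR forecast. Wang and Yu [12] dispense with that forecast for i.i.d. losses and under time-series models. For sources that may change at every step, optimal testing is governed by convex hulls [3]. These works leave open the effect of rare changes, and we know of no earlier sample-complexity bounds for CVaR in that setting.

**Contributions:** We require correctness under regime changes at rate $\rho$, and measure the cost on an ordinary i.i.d. instance $\mu$. Our lower bounds thus apply even when no change occurs. Let $\log(1/\delta)/V(\mu)$ be the optimal cost found in [2].

- The optimal cost becomes $\log(1/\delta)/V_\rho(\mu)$ (Theorems 3.1 and 4.1).
- For positive continuous densities, $V_\rho(\mu)<V(\mu)$ for every $\rho>0$ (Theorem 3.2).
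- A decomposition property of the individual arms decides whether $V_\rho(\mu)=0$ (Theorem 3.3). It gives the smallest identifiable gap as $\rho\to0$, with its constant (Theorem 3.4).
- At extreme quantiles, a sharp threshold on the ratio of tail scales separates a constant-factor cost from an additional cost of order $\rho/(1-\pi)^2$ (Theorem 3.5).

*Key contribution:* The block formula for $V_\rho$ follows a pattern familiar from [3, 4]. The main new content is its evaluation in Theorems 3.3–3.5. All proofs are in the appendices.

## 2 Background

**VaR, CVaR:** Fix $\pi\in(0,1)$ and $\epsilon,B>0$. Put $\alpha=1-\pi$, $p=1+\epsilon$, and $\mathcal L=\{\eta:\mathbb E_\eta|X|^p\le B\}$. The VaR $x_\pi(\eta)$ is the lower $\pi$-quantile of $\eta$, and the CVaR is

$$c(\eta)=\frac1\alpha\int_\pi^1x_q(\eta)\,dq=\min_z\Big\{z+\frac1\alpha\mathbb E_\eta(X-z)_+\Big\}.\tag{1}$$

The minimizers in (1) are the $\pi$-quantiles. The class $\mathcal L$ is convex and weakly compact. On it, $c$ is concave and continuous, with range $D=[-B^{1/p},(B/\alpha)^{1/p}]$ [2, Lemmas 2.1, 3.2 and C.1]. Let $\mathcal L_x=\{\kappa\in\mathcal L:c(\kappa)=x\}$.

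**Regime changes:** Consider a random sequence $(\kappa_n,X_n)_{n\ge1}$ with $\kappa_n\in\mathcal L_x$, and let $\mathcal H_n=\sigma(\kappa_i,X_i:i\le n)$. We call it a *$\rho$-stream at level $x$* if

1. given $\mathcal H_{n-1}$ and $\kappa_n$, the observation $X_n$ has law $\kappa_n$;
2. $\mathbb P(\kappa_{n+1}=\kappa_n\mid\mathcal H_n)\ge1-\rho$.

The regimes $\kappa_n$ are hidden, and a new regime may depend on past losses. Iterating the two conditions gives, for $f\ge0$,

$$\mathbb E[f(X_{n+1},\dots,X_{n+m})\mid\mathcal H_n]\ge(1-\rho)^m\int f\,d\kappa_n^m.\tag{2}$$

An *environment* consists of $K$ independent $\rho$-streams at levels $x_1,\dots,x_K$. Pulling an arm reveals its next observation. An algorithm is *$(\delta,\rho)$-correct* if, in every environment, it stops and recommends an arm outside $\arg\min_ax_a$ with probability at most $\delta$. Its stopping time is $\tau_\delta$.

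Unless stated otherwise, $\rho\in(0,1]$. The i.i.d. instance $\mu$ always satisfies $\mathbb E_{\mu_a}|X|^p<B$ and $c_1<\min_{j\ne1}c_j$, where $c_a=c(\mu_a)$. In particular, each $c_a$ is interior to $D$.

## 3 Lower bound

As in [2], let $\mathrm{KL}^U(\eta,x)$ and $\mathrm{KL}^L(\eta,x)$ be the minima of $\mathrm{KL}(\eta,\kappa)$ over $\kappa\in\mathcal L$ with $c(\kappa)\ge x$ and $c(\kappa)\le x$, respectively. Let $\mathcal Q_m(x)$ be the set of laws of $(X_1,\dots,X_m)$ under $\rho$-streams at level $x$. Define

$$I_m(\eta,x)=\min_{Q\in\mathcal Q_m(x)}\mathrm{KL}(\eta^m,Q),\qquad \mathrm{KL}^\rho(\eta,x)=\sup_m\frac{I_m(\eta,x)}m.$$

For $t$ in the probability simplex $\Sigma_K$, with $0\cdot\infty=0$, set

$$G_i(\nu,t)=\min_{j\ne i}\min_{x\in D}\{t_i\mathrm{KL}^U(\nu_i,x)+t_j\mathrm{KL}^\rho(\nu_j,x)\},\qquad V_\rho(\mu)=\max_{t\in\Sigma_K}G_1(\mu,t).$$

Replacing $\mathrm{KL}^\rho$ by $\mathrm{KL}^L$ gives the constant $V(\mu)$ of [2]. The other functional is unchanged because $\{c\ge x\}$ is convex.

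**Theorem 3.1.** *Every family of $(\delta,\rho)$-correct algorithms satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb E_\mu\tau_\delta}{\log(1/\delta)}\ge\frac1{V_\rho(\mu)}.$$

**Theorem 3.2.** *As $\rho\downarrow0$, $V_\rho(\mu)\uparrow V(\mu)$. If the suboptimal arms have positive continuous densities on $\mathbb R$, then $V_\rho(\mu)<V(\mu)$ for every $\rho>0$.*

**Understanding the lower bound:** A stream can look exactly i.i.d. while having a smaller CVaR than it appears to have. To quantify this, define

$$c^\rho(\eta)=\min\big\{x:\ \eta\text{ is a mixture of laws }\kappa\in\mathcal L\text{ with }c(\kappa)\le x\text{ and }(1-\rho)\kappa\le\eta\big\}.$$

The last inequality is between measures. The minimum is attained by compactness.

**Theorem 3.3.** *For $\eta\in\mathcal L$ and $x\in D$ with $x\le c(\eta)$, the following are equivalent:*

1. *$x\ge c^\rho(\eta)$;*
2. *some $\rho$-stream at level $x$ has observations that are i.i.d. with law $\eta$;*
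3. *$\mathrm{KL}^\rho(\eta,x)=0$.*

*Hence $V_\rho(\mu)=0$ if and only if $c^\rho(\mu_j)\le c_1$ for some $j\ne1$. If this inequality is strict, every $(\delta,\rho)$-correct algorithm has $\mathbb P_\mu(\tau_\delta<\infty)\le2\delta$.*

In the strict case, any $\delta$-correct algorithm that stops almost surely at $\mu$, including that of [2], errs with probability at least $1-\delta$ in some environment. The next theorem locates this obstruction when changes are rare.

**Theorem 3.4.** *Let $\eta$ be non-atomic with $\mathbb E_\eta|X|^p<B$. Suppose its CDF has derivative $f>0$ at $z=x_\pi(\eta)$. Put $Y=(X-z)_+$ and $\bar Y=\mathbb E_\eta Y$, and choose $b>\bar Y$ with $\mathbb E_\eta[Y\mid0<Y\le b]=\bar Y$. Then, as $\rho\to0$,*

$$c(\eta)-c^\rho(\eta)=\Big(\frac{W}{2\alpha f}+o(1)\Big)\rho^2,\qquad W=\eta(0<Y\le b)+\bar Y\,\mathbb E_\eta[Y^{-1};Y>b]-\alpha^2>0.$$

For example, an arm uniform on $[0,1]$ can be shown to be suboptimal only if its gap exceeds $(\tfrac14+o(1))\rho^2\alpha\log(1/\alpha)$.

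**Extreme quantiles:** Larger gaps can be identified, but may be much more expensive. Write $T=1/V(\mu)$ and $T_\rho=1/V_\rho(\mu)$.

**Theorem 3.5.** *Fix $B$, $\epsilon$ and $\mu$. Suppose $\mu_a(X>y)\sim(\sigma_a/y)^s$ as $y\to\infty$, where $s>p$ and $0<\sigma_1<\sigma_2\le\dots\le\sigma_K$. Put*

$$\gamma=\frac{1-1/s}{1-1/p},\qquad r^*=\Big(\frac s{s-1}\Big)^{1-1/s}.$$

*The following hold for all sufficiently small $\alpha$, with constants independent of $\alpha$ and $\rho$.*

*(a) $T\asymp\alpha^{-\gamma}$.*

*(b) If $\sigma_2/\sigma_1>r^*$, then $T_\rho\asymp T$ for all $\rho\in(0,1]$.*

*(c) If $\sigma_2/\sigma_1<r^*$, there are constants $0<\rho_0<\rho_1<1$ such that*
$$T_\rho\asymp T+\frac\rho{\alpha^2}\quad\text{for }\rho\le\rho_0,\qquad T_\rho=\infty\quad\text{for }\rho\ge\rho_1.$$

With a second-moment bound and tail index $3$, we get $r^*\approx1.31$. Below this ratio, any fixed small $\rho$ raises the cost from order $\alpha^{-4/3}$ to order $\alpha^{-2}$. As $s\downarrow p$, the exponent $\gamma$ tends to $1$, so the cost is nearly squared.

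Below $r^*$, the second arm is a mixture of two laws that each tie with the best arm. Single observations cannot rule this out. The algorithm must count pairs of tail events that occur within one regime, and these arrive at rate $\alpha^2/\rho$. The lower bound of order $\rho/\alpha^2$ uses only a stationary two-state hidden Markov chain.

## 4 The algorithm

We use the plug-in design of [6, 2], applied to blocks of rounded observations. For $k\ge1$, let $A_k=2^{-k}\mathbb Z\cap[-k,k]$. To *round at scale $k$*, clip to $[-k,k]$ and then round randomly, without bias, to an adjacent point of $A_k$. Write $[Q]_k$ for the law obtained from $Q$ by rounding each coordinate independently. Set

$$u_k(P,x)=\min_{\kappa\in\mathcal L:\,c(\kappa)\ge x}\mathrm{KL}(P,[\kappa]_k),\qquad d_k(P,x)=\min_{Q\in\mathcal Q_{2^k}(x)}\mathrm{KL}(P,[Q]_k).$$

**Sampling rule:** In epoch $\ell=1,2,\dots$, first pull each arm once. Let $\hat F_a$ be the empirical CDF of the first $\ell$ samples of arm $a$, and let

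$$\mathcal B_\ell=\{\nu\in\mathcal L^K:|F_{\nu_a}(y)-\hat F_a(y)|\le\ell^{-1/4}\text{ for all }a\text{ and all }y\in A_\ell\}.$$

Choose $(i,t)$ maximizing $\inf_{\nu\in\mathcal B_\ell}G_i(\nu,t)$ to within $1/\ell$, or arbitrarily if the supremum is infinite. Then pull each arm $a$ another $\lceil\ell t_a\rceil$ times. The choice is measurable because $\mathcal B_\ell$ has finitely many possible values.

**Stopping rule:** After an epoch, let $N_a$ be the sample counts and $n=\sum_aN_a$. Each observation is rounded once at each scale. At scale $k$, let $\hat p_{a,k}$ be the empirical law of the rounded samples of arm $a$. Let $\hat P_{a,k}$ be that of its $b_{a,k}=\lfloor N_a/2^k\rfloor$ consecutive blocks of length $2^k$. Stop if, for some $i$ and some $k\le n$,

$$\min_{j\ne i}\min_{x\in D}\{N_iu_k(\hat p_{i,k},x)+b_{j,k}d_k(\hat P_{j,k},x)\}\ge\log\frac{3K2^k}\delta+2\big(|A_k|^{2^k}+2\big)\log(n+1).\tag{3}$$

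**Recommendation rule:** Output an arm $i$ satisfying (3).

### 4.1 Theoretical guarantees

**Theorem 4.1.** *The algorithm is $(\delta,\rho)$-correct. Whenever $V_\rho(\mu)>0$,*
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu\tau_\delta}{\log(1/\delta)}\le\frac1{V_\rho(\mu)}.$$

**Computational complexity:** The algorithm serves to show that the lower bound is tight. It needs $\rho$ as an input, and we do not claim it is efficient.

**Mean problem:** The proofs of Theorems 3.1 and 4.1 use only that $c$ is concave and continuous and that the $c_a$ are interior to its range. They therefore apply to the mean. There $\mathcal L_x$ is convex, so $I_1(\eta,x)=\mathrm{KL}^L(\eta,x)$ for $x$ below the mean of $\eta$. Hence $V_\rho=V$ for all $\rho$.

### 4.2 The VaR problem

Suppose instead that every regime of arm $a$ has VaR $x_a$, and that $x_j<x_i$. On arm $j$, the indicators $1\{X\le x_j\}$ have conditional mean at least $\pi$. On arm $i$, the indicators $1\{X<x_j\}$ have conditional mean at most $\pi$.

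By [2, Lemma 4.4], the VaR statistic of [2], evaluated at $x_j$, is the count-weighted sum of the Bernoulli KL projections onto these two intervals. Lemma E.1 and the union bound following it show that the threshold $\log(3K/\delta)+8\log(n+1)$ is valid for every $\rho$. Regime changes thus cost only $O(\log n)$ in the threshold.

**Conclusion:** Among the three objectives, only CVaR needs stationarity to attain its i.i.d. constant. In Theorem 3.5, the boundary ratio $r^*$ and the upper bound for $\rho\in(\rho_0,\rho_1)$ remain open. We also have not studied the sample complexity in environments that actually switch.

## References

[1] S. Agrawal, S. Juneja, P. Glynn. Optimal δ-correct best-arm selection for heavy-tailed distributions. ALT, 2020.

[2] S. Agrawal, W. M. Koolen, S. Juneja. Optimal best-arm identification methods for tail-risk measures. NeurIPS, 2021. arXiv:2008.07606.

[3] F. Brandão, A. Harrow, J. Lee, Y. Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. IEEE Trans. Inf. Theory, 2020.

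[4] R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

[5] P. Dworczak, G. Martini. The simple economics of optimal persuasion. J. Political Economy, 2019.

[6] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[7] T. Gneiting. Making and evaluating point forecasts. JASA, 2011.

[8] O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. ECCC, 2000.

[9] J. Hamilton. A new approach to the economic analysis of nonstationary time series and the business cycle. Econometrica, 1989.

[10] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[11] Q. Wang, R. Wang, J. Ziegel. E-backtesting. arXiv:2209.00991.

[12] R. Wang, J. Yu. E-backtesting expected shortfall without value-at-risk forecasts under time-series models. arXiv:2610.17681, 2026.

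[13] S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. Mathematical Finance, 2006.

## A Properties of the KL-projection functionals

We repeatedly use the following fact.

**(M)** If lower-semicontinuous (l.s.c.) functions $f_k$ increase to $f$ on a compact space, then $\min f_k\uparrow\min f$.

**Lemma A.1.** *(a) Each $\mathcal Q_m(x)$ is convex, and the set of triples $(\rho,x,Q)$ with $\rho\in[0,1]$, $x\in D$ and $Q\in\mathcal Q_m(x)$ is compact.*

*(b) Condition a stream on an event of positive probability determined by $\mathcal H_n$ and independent randomization. The part after time $n$ is then a $\rho$-stream at the same level.*

*Proof.* The laws of $(\kappa_i,X_i)_{i\le m}$ are tight, since $\mathcal L$ is compact and each $X_i$ has its law in $\mathcal L$. They are characterized by $c(\kappa_i)=x$ a.s. and

$$\mathbb E\big[\phi\,(\psi(X_i)-\mathbb E_{\kappa_i}\psi)\big]=0,\qquad\mathbb E\big[\phi'\,(1\{\kappa_{i+1}=\kappa_i\}-1+\rho)\big]\ge0.$$

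Here $\psi$, $\phi$ and $\phi'\ge0$ are bounded and continuous, $\phi$ depends on the variables up to $\kappa_i$, and $\phi'$ on those up to $X_i$. These conditions are linear in the law. They pass to weak limits because $c$ is continuous and the diagonal is closed. A finite sequence extends to a stream by keeping its last regime. This proves (a). Part (b) follows from the definition and the tower property. ∎

**Lemma A.2.** *We have $\mathrm{KL}^\rho=\lim_mI_m/m$, and as $k\to\infty$,*
$$u_k([\eta]_k,x)\uparrow\mathrm{KL}^U(\eta,x),\qquad2^{-k}d_k([\eta^{2^k}]_k,x)\uparrow\mathrm{KL}^\rho(\eta,x).$$
*The functions $u_k$, $d_k$, $\mathrm{KL}^U$, $\mathrm{KL}^\rho$ and $G_i$ are jointly l.s.c.*

*Proof.* Rounding is affine and weakly continuous. Rounding at scale $k+1$ and then at scale $k$ is the same as rounding at scale $k$. Also, $[Q]_k\to Q$ weakly. Data processing and lower-semicontinuity give $\mathrm{KL}([P]_k,[Q]_k)\uparrow\mathrm{KL}(P,Q)$.

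By (M), the first limit follows, and
$$I_{m,k}:=\min_{Q\in\mathcal Q_m(x)}\mathrm{KL}([\eta^m]_k,[Q]_k)\uparrow I_m.$$
The chain rule and Lemma A.1(b) make $I_{m,k}$ superadditive in $m$. Hence $I_m$ is superadditive, and Fekete's lemma applies. It also follows that $2^{-k}I_{2^k,k}$ increases to $\mathrm{KL}^\rho$.

The functions $u_k$ and $d_k$ are l.s.c. because their constraint sets have compact graphs. Suprema, and minima over $D$, preserve this property. ∎

**Lemma A.3.** *The function $G_1(\mu,\cdot)$ is concave and upper-semicontinuous. In its definition, it suffices to use $x\le c_j$ at which both functionals are finite. Moreover, $V_\rho\le V<\infty$.*

*Proof.* Since $\mathrm{KL}^U(\mu_1,\cdot)$ is nondecreasing and $\mathrm{KL}^\rho(\mu_j,c_j)=0$, we may take $x\le c_j$. For such $x$, mixing a minimizer with $\mu_j$ shows that $\mathrm{KL}^L(\mu_j,x)$ is attained in $\mathcal L_x$. Therefore $\mathrm{KL}^\rho\le\mathrm{KL}^L$ there.

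Both $\mathrm{KL}^U(\mu_a,\cdot)$ and $\mathrm{KL}^L(\mu_a,\cdot)$ are finite inside $D$: mix a little of $\mu_a$ into a law of extreme CVaR. Points with $\mathrm{KL}^\rho(\mu_j,x)=\infty$ are irrelevant if $t_j>0$. If $t_j=0$, the point $x=c_1$ already gives the value zero. So $G_1(\mu,\cdot)$ is an infimum of finite linear functions. ∎

## B Proofs of Theorems 3.1 and 3.2

### B.1 The lower bound

We use the transportation inequality [10, Lemma 1]. For two i.i.d. bandits $\nu,\nu'$, a stopping time with finite mean under $\nu$, and an event $E$ determined at that time,
$$\sum_a\mathbb E_\nu N_a\,\mathrm{KL}(\nu_a,\nu'_a)\ge\mathrm{kl}(\mathbb P_\nu E,\mathbb P_{\nu'}E),$$
where $\mathrm{kl}$ is the Bernoulli divergence. It follows from Wald's identity and data processing, and needs no mutual absolute continuity.

Fix $j\ne1$, a point $x$ as in Lemma A.3, and $\kappa\in\mathcal L$ with $c(\kappa)>x$ and $\mathrm{KL}(\mu_1,\kappa)<\infty$. Let $Q$ attain $I_m=I_m(\mu_j,x)$. Change arm $1$ to i.i.d. $\kappa$. Let arm $j$ run the stream generating $Q$ for $m$ steps. After each such block it starts an independent copy with probability $\rho$, and otherwise keeps its current regime forever. This is an environment in which arm $1$ is a wrong answer.

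Now consider the i.i.d. bandit in which arm $1$ has law $\kappa$ and arm $j$ returns whole blocks with law $\tilde Q=\rho Q+(1-\rho)\delta_\dagger$, where $\dagger$ is an extra symbol. Run the algorithm on it, fetching blocks as needed and quitting on $\dagger$. By coupling with the environment above, arm $1$ is recommended with probability at most $\delta$.

Under $\mu$, blocks have law $\mu_j^m$, and $\mathrm{KL}(\mu_j^m,\tilde Q)=I_m+\log(1/\rho)$. So if $\mathbb E_\mu\tau_\delta<\infty$ and $\delta<1/2$,

$$\mathbb E_\mu N_1\,\mathrm{KL}(\mu_1,\kappa)+\Big(\frac{\mathbb E_\mu N_j}m+1\Big)\Big(I_m+\log\frac1\rho\Big)\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{4\delta}.$$

Suppose the liminf in the theorem is $C<\infty$. Along a subsequence, $\mathbb E_\mu N_a/\log(1/\delta)\to Ct_a$ for some $t\in\Sigma_K$. Take this limit and then let $m\to\infty$:
$$C\{t_1\mathrm{KL}(\mu_1,\kappa)+t_j\mathrm{KL}^\rho(\mu_j,x)\}\ge1.$$
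The infimum of $\mathrm{KL}(\mu_1,\kappa)$ over our $\kappa$ is $\mathrm{KL}^U(\mu_1,x)$, as one sees by mixing its minimizer with a little of the law of maximal CVaR. Hence $CG_1(\mu,t)\ge1$. ∎

### B.2 The limit $\rho\downarrow0$

By Lemma A.1(a), $I_m$ increases to its value at $\rho=0$. There $\mathcal Q_m(x)$ consists of mixtures of $\kappa^m$ with $\kappa\in\mathcal L_x$.

Let $E$ be the event that the empirical law of the sample rounded at scale $k$ is within $\zeta$ of $[\eta]_k$. Its probability under $\eta^m$ tends to one. By the method of types, every such mixture $Q$ has

$$Q(E)\le(m+1)^{|A_k|}\exp\Big(-m\min_{\|P-[\eta]_k\|\le\zeta,\ \kappa\in\mathcal L_x}\mathrm{KL}(P,[\kappa]_k)\Big).$$

Use $\mathrm{KL}(\eta^m,Q)\ge\eta^m(E)\log(1/Q(E))-\log2$. Letting $m\to\infty$, $\zeta\to0$ and $k\to\infty$ in turn gives $\lim_{\rho\downarrow0}\mathrm{KL}^\rho\ge\mathrm{KL}^L$. Now (M) and Lemma A.3 give $V_\rho\uparrow V$.

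### B.3 Strict inequality

Let $\eta=\mu_j$ with $j\ne1$, and let $x\in[c_1,c_j)$. We first prove $\mathrm{KL}^\rho(\eta,x)<\mathrm{KL}^L(\eta,x)$.

Let $\kappa^*\in\mathcal L_x$ attain $\mathrm{KL}^L(\eta,x)$. By [2, Theorem 3.4(b)], $d\kappa^*/d\eta=1/g$ for a convex function $g\ge0$ on $\mathbb R$, and any remaining mass lies on zeros of $g$. Since $g$ is locally Lipschitz, a zero would force $\int g^{-1}d\eta=\infty$. So $\kappa^*$ is equivalent to $\eta$.

Let $z=x_\pi(\kappa^*)$. On $[z-1,z+1]$, the function $1\{y>z\}$ is outside the span of $1$, $(y-z)_+$ and $|y|^p$. Orthogonal projection in $L^2(\kappa^*)$ gives a function $h$, supported there, that is orthogonal to these three but not to $1\{y>z\}$. Scale it so that $|h|\le1/2$ and $\mathbb E_\eta h\ge0$.

Then $\kappa'=(1+h)\kappa^*$ is in $\mathcal L$. Its objective in (1) equals $x$ at $z$, but $z$ is not one of its $\pi$-quantiles. Hence $c(\kappa')<x$, and $\kappa=(1-\theta)\kappa'+\theta\eta$ lies in $\mathcal L_x$ for some $\theta\in(0,1)$. Since $\mathbb E_\eta g\ge e^{\mathrm{KL}(\eta,\kappa^*)}>1$,
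$$A:=\mathbb E_\eta\frac{d\kappa}{d\kappa^*}\ge1-\theta+\theta\,\mathbb E_\eta g>1.$$

Choose $\ell$ with $\rho A^\ell>1$, and build a stream in blocks of length $\ell+1$. A block starts in $\kappa^*$ and moves to $\kappa$ after its first observation with probability $q\le\rho$. If it moves, then at the end of the block it returns to $\kappa^*$ with probability $\rho$, and otherwise stays in $\kappa$ forever.

The law of any number of blocks dominates the product of copies of the measure
$$(1-q+q\rho\Lambda)\,(\kappa^*)^{\ell+1},\qquad\Lambda=\prod_{i=2}^{\ell+1}\frac{d\kappa}{d\kappa^*}(X_i).$$
By Lemma A.2,
$$\mathrm{KL}^\rho(\eta,x)\le\mathrm{KL}^L(\eta,x)-\frac{\mathbb E_\eta\log(1-q+q\rho\Lambda)}{\ell+1}.$$
The numerator vanishes at $q=0$ and has right derivative $\rho A^\ell-1>0$ there. This proves the claim.

Now let $t$ attain $V_\rho$. If some $t_a=0$, then $V_\rho=0<V$. Otherwise, choose $j$ and $x\in[c_1,c_j]$ minimizing $t_1\mathrm{KL}^U(\mu_1,x)+t_j\mathrm{KL}^L(\mu_j,x)$. By the claim, it suffices to exclude $x=c_j$.

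Mixing with $\mu_1$ gives
$$\mathrm{KL}^U(\mu_1,c_j-d)\le\Big(1-\frac d{c_j-c_1}\Big)\mathrm{KL}^U(\mu_1,c_j).$$
Tilting $\mu_j$ by $1+Cd\,(\alpha-1\{X>x_\pi(\mu_j)\})$, for a suitable constant $C$, gives $\mathrm{KL}^L(\mu_j,c_j-d)=O(d^2)$. The tilted law is in $\mathcal L$ because the moment bound is strict. Thus $c_j-d$ is strictly better than $c_j$ for small $d$. ∎

## C Proofs of Theorems 3.3 and 3.4

### C.1 Exact imitation of an i.i.d. arm

**(1) implies (2).** Assume $x<c(\eta)$, since equality is trivial. Let $w$ be a mixing measure as in the definition of $c^\rho(\eta)$.

First we move all components to level exactly $x$. Replace $\kappa$ by $(1-\theta_\kappa)\kappa+\theta_\kappa\eta$, with the least $\theta_\kappa$ that gives CVaR $x$. By concavity, $1-\theta_\kappa\ge(c(\eta)-x)/\operatorname{diam}D$. Reweight $w$ in proportion to $1/(1-\theta_\kappa)$. This preserves the mixture $\eta$ and the domination condition. So we may assume $w$ is carried by $\mathcal L_x$.

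For $\rho=1$, draw the regimes independently from $w$. For $\rho<1$, take a jointly measurable density $h(\kappa,y)=\frac{d\kappa}{d\eta}(y)\le\frac1{1-\rho}$. Then $\int h(\kappa,y)\,w(d\kappa)=1$ for $\eta$-almost every $y$.

Draw $\kappa_1$ from $w$. After observing $X_n=y$, keep the regime with probability $1-\rho$. Otherwise draw a new one from the probability measure
$$\rho^{-1}\{1-(1-\rho)h(\kappa,y)\}\,w(d\kappa).$$
Suppose $\kappa_n$ has law $w$ given $X_1,\dots,X_{n-1}$. Then $X_n$ has conditional law $\eta$, and the posterior of $\kappa_n$ is $h(\cdot,X_n)w$. The conditional law of $\kappa_{n+1}$ is therefore $(1-\rho)hw+\{1-(1-\rho)h\}w=w$. By induction, the observations are i.i.d. with law $\eta$.

**(2) implies (3)** by definition.

**(3) implies (1).** For every $m$, we have $I_m=0$, so $\eta^m\in\mathcal Q_m(x)$. Let $w_m$ be the law of $\kappa_1$ in a stream realizing it, and let $w$ be a weak limit point. Then $w$ is carried by $\mathcal L_x$ and has mixture $\eta$. For continuous, compactly supported $\phi\ge0$ and every $k$, inequality (2) gives
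$$(\mathbb E_\eta\phi)^k\ge(1-\rho)^{k-1}\int(\mathbb E_\kappa\phi)^k\,w(d\kappa).$$
Taking $k$-th roots and letting $k\to\infty$ yields $(1-\rho)\mathbb E_\kappa\phi\le\mathbb E_\eta\phi$ for $w$-almost every $\kappa$. A countable dense family of $\phi$ gives $(1-\rho)\kappa\le\eta$.

**Consequences.** If $c^\rho(\mu_j)\le c_1$, then $x=c_1$ gives $V_\rho=0$. Conversely, if $V_\rho=0$, take $t$ uniform. The minimum defining $G_1$ is attained, so $\mathrm{KL}^U(\mu_1,x)=\mathrm{KL}^\rho(\mu_j,x)=0$ for some $j$ and $x$. Thus $c^\rho(\mu_j)\le x\le c_1$.

In the strict case, some environment has the same observable law as $\mu$ and makes arm $1$ a wrong answer. Under $\mu$, recommending arm $1$ and recommending another arm then each have probability at most $\delta$. ∎

### C.2 The smallest identifiable gap

The map $b\mapsto\mathbb E_\eta[Y-\bar Y;0<Y\le b]$ is continuous, is negative at $\bar Y$, and tends to $\pi\bar Y>0$. So $b$ exists.

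**An expansion.** Write a law with $(1-\rho)\kappa\le\eta$ as $\kappa=(\eta-\rho\xi)/(1-\rho)$, where $\xi$ is a probability measure. Put
$$P=\xi(X>z),\qquad\omega=\xi(|X-z|\le3\rho/f).$$
Since $\|F_\kappa-F_\eta\|_\infty\le\rho/(1-\rho)$, the $\pi$-quantiles of $\kappa$ lie within $3\rho/f$ of $z$ for small $\rho$. Uniformly in $\xi$ and in $|y|\le3\rho/f$,
$$F_\kappa(z+y)-\pi=fy+\rho(P-\alpha)+o(\rho)+O(\rho\omega).$$
The objective in (1) has right derivative $(F_\kappa-\pi)/\alpha$. Integrating from $z$ and minimizing gives

$$c(\kappa)=c(\eta)+\frac{\rho(\bar Y-\mathbb E_\xi Y)}{(1-\rho)\alpha}-\frac{\rho^2(P-\alpha)^2}{2\alpha f}+o(\rho^2)+O(\rho^2\omega).\tag{4}$$

**Upper bound on the gap.** Let $w$ attain $c^\rho(\eta)$. The $w$-average of $\xi$ is $\eta$, so $\mathbb E_wP=\alpha$ and $\mathbb E_w\omega=O(\rho)$. Averaging (4) gives
$$c(\eta)-c^\rho(\eta)\le\frac{\rho^2(\mathbb E_wP^2-\alpha^2)}{2\alpha f}+o(\rho^2).$$
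Since $c(\kappa)\le c(\eta)$ almost surely, (4) also gives $\bar Y-\mathbb E_\xi Y\le O(\rho)$. This difference has mean zero, so $\mathbb E_w(\mathbb E_\xi Y-\bar Y)_+=O(\rho)$.

We bound $\mathbb E_wP^2$ by a convex certificate of the kind used in [5]. Define $\psi(y)=1+(\bar Y-y)/b$ on $(0,b]$, and $\psi(y)=\bar Y/y$ for $y>b$. This function is convex and is at least $\min(1,\bar Y/y)$. For $P>0$, Jensen's inequality gives

$$\mathbb E_\xi[\psi(Y);Y>0]\ge P\,\psi\Big(\frac{\mathbb E_\xi Y}P\Big)\ge P^2\min\Big(1,\frac{\bar Y}{\mathbb E_\xi Y}\Big)\ge P^2-\frac{(\mathbb E_\xi Y-\bar Y)_+}{\bar Y}.$$

The resulting inequality is trivial for $P=0$. By the choice of $b$, the left side averages to $W+\alpha^2$. Hence $\mathbb E_wP^2-\alpha^2\le W+O(\rho)$.

**Lower bound on the gap.** Let $S_0=\{0<Y\le b\}$, and partition $\{Y>b\}$ into sets $S_1,\dots,S_N$ of positive mass. Define

$$P_i=\frac{\bar Y}{\mathbb E_\eta[Y\mid S_i]},\qquad w_i=\frac{\eta(S_i)}{P_i},\qquad\xi_i=P_i\,\eta(\cdot\mid S_i)+(1-P_i)\,\eta(\cdot\mid Y=0).$$

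Then $P_i\le1=P_0$, $\sum_iw_i=1$, $\sum_iw_i\xi_i=\eta$ and $\mathbb E_{\xi_i}Y=\bar Y$. Put $W'=\sum_iw_i(P_i-\alpha)^2$. As the partition is refined, $W'\to W$. Also $W'\ge w_0\pi^2$, so $W>0$.

To equalize the CVaRs, set
$$d_i=\frac{W'-(P_i-\alpha)^2}{2f},\qquad\xi_i'=(1-\sqrt\rho)\xi_i+\sqrt\rho\,\eta+\frac{\rho d_i\alpha}{\bar Y}\{\eta(\cdot\mid Y>0)-\eta(\cdot\mid Y=0)\}.$$
For small $\rho$, the $\xi_i'$ are probability measures with uniformly bounded $\eta$-densities. They average to $\eta$, and $\mathbb E_{\xi_i'}Y=\bar Y+\rho d_i$.

The corresponding $\kappa_i=(\eta-\rho\xi_i')/(1-\rho)$ are therefore probability measures averaging to $\eta$. They lie in $\mathcal L$ because $\mathbb E_\eta|X|^p\le(1-\rho)B$ for small $\rho$. By (4), each has
$$c(\kappa_i)=c(\eta)-\frac{\rho^2W'}{2\alpha f}+o(\rho^2).$$
Let $\rho\to0$ and then refine the partition. ∎

## D Extreme quantiles: proof of Theorem 3.5

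Put $S=s/(s-1)$ and $u=\alpha^{-1/s}$. For fixed $\lambda>0$, the tail assumption gives

$$\mu_a(X>\lambda u)\sim\alpha(\sigma_a/\lambda)^s,\qquad\mathbb E_{\mu_a}[X;X>\lambda u]\sim S\lambda u\,\alpha(\sigma_a/\lambda)^s,\qquad c_a\sim S\sigma_au.$$

Implied constants below never depend on $\alpha$ or $\rho$. Since $\mathrm{KL}(P,Q)\ge\int(\sqrt{dP}-\sqrt{dQ})^2$, every $\phi$ with values in $[0,1]$ satisfies
$$\mathrm{KL}(P,Q)\ge\big(\sqrt{\mathbb E_P\phi}-\sqrt{\mathbb E_Q\phi}\big)^2.\tag{5}$$

Taking $t$ uniform gives, for every fixed $\lambda>0$,
$$KV_\rho\ge\min\Big\{\mathrm{KL}^U(\mu_1,\lambda u),\ \min_{j\ne1}\inf_{x\le\lambda u}\mathrm{KL}^\rho(\mu_j,x)\Big\}.\tag{6}$$
Taking $x=c_2$ or $x=c_1$ gives
$$V_\rho\le V\le\mathrm{KL}^U(\mu_1,c_2),\qquad V_\rho\le\mathrm{KL}^\rho(\mu_2,c_1).\tag{7}$$

**Lemma D.1.** *For fixed $\lambda>S\sigma_1$, $\mathrm{KL}^U(\mu_1,\lambda u)\asymp\alpha^\gamma$.*

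*Proof.* Note that $(\alpha u)^{p/\epsilon}=\alpha^\gamma$ and $\gamma>1$. Choose $q,y$ with $qy=\lambda\alpha u$ and $qy^p=B-\mathbb E_{\mu_1}|X|^p$. Then $q\asymp\alpha^\gamma=o(\alpha)$. The law $(1-q)\mu_1+q\delta_y$ is in $\mathcal L$ and has nonnegative VaR, so its CVaR is at least $qy/\alpha=\lambda u$. Thus $\mathrm{KL}^U\le-\log(1-q)$.

Conversely, let $\kappa\in\mathcal L$ have $c(\kappa)\ge\lambda u$, and put $z=x_\pi(\mu_1)>0$. By (1), for some constant $a>0$,
$$\mathbb E_\kappa(X-z)_+\ge\mathbb E_{\mu_1}(X-z)_++2a\alpha u.$$
Choose $y$ with $By^{-\epsilon}=a\alpha u$, and let $\phi=\min\{(X-z)_+/y,1\}$. Truncation at $y$ loses at most $By^{-\epsilon}$ of the excess. Hence $\mathbb E_\kappa\phi-\mathbb E_{\mu_1}\phi\ge a\alpha u/y$, while $\mathbb E_{\mu_1}\phi\lesssim\alpha u/y\asymp\alpha^\gamma$. Apply (5). ∎

The next proof detects heterogeneity by counting coincidences, as in collision testing [8].

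**Lemma D.2.** *For fixed $\lambda<S\sigma_j$, there is $\rho_0>0$ such that*
$$\mathrm{KL}^\rho(\mu_j,x)\gtrsim\frac{\alpha^2}{\max(\rho,\alpha)}\qquad\text{for all }x\le\lambda u\text{ and }\rho\le\rho_0.$$

*Proof.* Put $y_i=\sigma_ju(i/M)^{-1/s}$ for $2\le i\le M+1$. Choose the constant $M$ so large that $M^{-1}\sum_iy_i>\lambda u$. This is possible because these Riemann sums tend to $S\sigma_ju$. Let $\zeta=1/(2M+2)$.

We have $\mu_j(X>y_i)\sim\alpha i/M$. If $\kappa(X>y_i)\ge(1-\zeta)\mu_j(X>y_i)$ for every $i$, then $\kappa(X>y_i)>\alpha(i-1)/M$ for every $i$. The quantile formula in (1) then gives $c(\kappa)\ge M^{-1}\sum_iy_i>\lambda u$. So every regime at level $x$ violates one of these $M$ inequalities.

Let $\theta$ be a small constant, and put $\rho_0=\theta$ and $H=\theta^{-1/4}$. By monotonicity in $\rho$, assume $\alpha\le\rho\le\theta$. Put $m=\lfloor\theta/\rho\rfloor$.

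Fix a stream at level $x$, and let $Q$ be the law of its first $2m$ observations. Write $\langle\cdot\rangle$ for expectation averaged over $n=1,\dots,m$. By pigeonhole, there is an $i$ such that, with
$$q=\mu_j(X>y_i),\qquad h_n=\kappa_n(X>y_i)/q,$$
we have $\langle1\{h_n<1-\zeta\}\rangle\ge1/M$. For $g_n=h_n1\{h_n\le H\}$, it follows that
$$\langle(g_n-1)^2\rangle\ge\zeta^2/M.\tag{8}$$
Note that $\alpha/M\le q\le3\alpha$, so $v:=mq\le3\theta$.

Call $n$ a *hit* if $X_n>y_i$. Let $E_1$ be the event that some $n\le m$ is a hit. Let $E_2$ be the event that some hit $n\le m$ is followed by another within $m$ steps. Under $\mu_j^{2m}$, their probabilities are at least $v(1-v)$ and at most $v^2$, respectively.

Suppose $\mathrm{KL}(\mu_j^{2m},Q)\le\theta^2v^2$. Then (5) gives
$$Q(E_1)\ge(1-O(\theta))v,\qquad Q(E_2)\le(1+\theta)^2v^2.\tag{9}$$
By (2), given $\mathcal H_n$, the next $m$ steps contain a hit with probability at least $(1-\theta)(1-e^{-vh_n})$. We apply this twice.

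First apply it at the first hit $n\le m$ with $h_n>H$. By (9), such a hit exists with probability $O(v/H)$. Hence $Q(E_1)\le v\langle g_n\rangle+O(v/H)$, and so
$$\langle g_n\rangle\ge1-O(\theta^{1/4}).$$

Next apply it at the first hit $n\le m$ with $h_n\le H$. Let $C_n$ be the event that no hit of this kind precedes $n$. Then $\mathbb P(C_n^c)\le vH$, and

$$Q(E_2)\ge(1-\theta)\sum_{n\le m}\mathbb E\big[1_{C_n}qg_n(1-e^{-vg_n})\big]\ge(1-\theta)(1-vH)\,v^2\big(\langle g_n^2\rangle-vH^3\big).$$

Thus $\langle g_n^2\rangle\le1+O(\theta^{1/4})$.

Together these give $\langle(g_n-1)^2\rangle=O(\theta^{1/4})$ with an absolute constant, contradicting (8) for small $\theta$. Therefore $I_{2m}\ge\theta^2v^2$, and $\mathrm{KL}^\rho\ge\theta^2mq^2/2\gtrsim\alpha^2/\rho$. ∎

**Lemma D.3.** *For fixed $0<\lambda<S^{1/s}\sigma_j$, we have $\mathrm{KL}^\rho(\mu_j,x)\gtrsim\alpha$ for all $x\le\lambda u$ and all $\rho$.*

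*Proof.* For $\alpha\le1/2$, every $\kappa\in\mathcal L_x$ has $-(2B)^{1/p}\le x_\pi(\kappa)\le\lambda u$. The quantile formula gives
$$\mathbb E_\kappa[X;X>\lambda u]\le\alpha\lambda u+\alpha(2B)^{1/p}.$$
This bound is linear in $\kappa$, so it holds on $\mathcal Q_1(x)$. Under $\mu_j$, the same expectation is asymptotic to $S(\sigma_j/\lambda)^s\alpha\lambda u$, and $S(\sigma_j/\lambda)^s>1$. For a large constant $R$, apply (5) to $\phi=\frac X{Ru}1\{\lambda u<X\le Ru\}$. This gives $I_1\gtrsim\alpha$. ∎

**Lemma D.4.** *If $S^{1/s}\sigma_2<S\sigma_1$, then $\mathrm{KL}^\rho(\mu_2,c_1)\lesssim\alpha^2/\rho$ for all $\rho$. It vanishes for $\rho\ge\rho_1$, for some constant $\rho_1<1$.*

*Proof.* Put $\eta=\mu_2$ and $\lambda=S^{1/s}\sigma_2$, so that $\mathbb E_\eta[X;X>\lambda u]\sim\alpha\lambda u$. For small constants $\theta,\theta'>0$ and $a=1-\theta'$, define

$$\psi=1\{\theta u<X\le\lambda u\}-\theta\,1\{X>\lambda u\},\qquad\phi=\psi-\mathbb E_\eta\psi,\qquad\kappa_\xi=(1+\xi\phi)\eta$$

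for $\xi\in[-a,a/\theta]$. Both $\mathbb E_\eta\psi$ and $\mathbb E_\eta\phi^2$ are $O(\alpha)$. For small $\alpha$, the densities $1+\xi\phi$ lie in $[\theta'/2,3/\theta]$. Also $\mathbb E_{\kappa_\xi}|X|^p\to\mathbb E_\eta|X|^p<B$ uniformly in $\xi$, so $\kappa_\xi\in\mathcal L$.

Evaluating (1) at $z=\lambda u$ and at $z=\theta u$ gives

$$\frac{c(\kappa_{a/\theta})}u\le(1+\theta')\lambda+o(1),\qquad\frac{c(\kappa_{-a})}u\le\theta+\theta'S\theta(\sigma_2/\theta)^s+(1+\theta)\lambda+o(1).$$

Choose $\theta$ and then $\theta'$ so that both limits are below $S\sigma_1$. Both CVaRs are then below $c_1$, while $c(\kappa_0)=c_2>c_1$. By continuity, there are $\xi_-<0<\xi_+$ with $c(\kappa_{\xi_\pm})=c_1$.

Let $w$ be the law on $\{\xi_-,\xi_+\}$ with mean zero. It mixes the two regimes to $\eta$. For $\rho\ge\rho_1:=1-\theta/3$, Theorem 3.3 gives $\mathrm{KL}^\rho(\eta,c_1)=0$.

For general $\rho$, draw $\xi_1$ from $w$, and at each step redraw it from $w$ with probability $\rho$. Let $m_n$ and $v_n$ be the conditional mean and variance of $\xi_n$ given $X_1,\dots,X_{n-1}$. The law $Q_N$ of the first $N$ observations has $\eta^N$-density $\prod_n(1+m_n\phi(X_n))$. Bayes' rule gives
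$$m_1=0,\qquad m_{n+1}=(1-\rho)\Big(m_n+\frac{v_n\phi(X_n)}{1+m_n\phi(X_n)}\Big).$$

Evaluate this recursion on i.i.d. samples from $\eta$. Since
$$\mathbb E_\eta\frac\phi{1+m\phi}=-m\,\mathbb E_\eta\frac{\phi^2}{1+m\phi},$$
the cross term in $\mathbb Em_{n+1}^2$ is nonpositive. As $v_n$ is bounded, $\mathbb Em_{n+1}^2\le(1-\rho)^2(\mathbb Em_n^2+C\alpha)$. Hence $\mathbb Em_n^2\lesssim\alpha/\rho$.

Finally, $-\log(1+y)\le-y+Cy^2$ when $1+y\ge\theta'/2$. Therefore
$$\mathrm{KL}(\eta^N,Q_N)\lesssim\sum_{n\le N}\mathbb Em_n^2\;\mathbb E_\eta\phi^2\lesssim N\alpha^2/\rho.\qquad∎$$

**Completing the proof.** Take $\lambda\in(S\sigma_1,S\sigma_2)$ in (6). Lemmas D.1 and D.2 give $T_\rho\lesssim\alpha^{-\gamma}+\rho/\alpha^2$ for $\rho\le\rho_0$. Taking $\rho=\alpha$ gives $T\lesssim\alpha^{-\gamma}$. The reverse bound follows from (7) and Lemma D.1, proving (a).

The hypothesis of (b) says $S\sigma_1<S^{1/s}\sigma_2$. Take $\lambda$ between these values and use (6), (7) and Lemmas D.1 and D.3.

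The hypothesis of (c) is that of Lemma D.4. That lemma and (7) supply the remaining claims. ∎

## E Theoretical guarantees: proof of Theorem 4.1

### E.1 Correctness

We use the method of types together with the standard first-order condition for a reverse information projection.

**Lemma E.1.** *Let $Y_1,Y_2,\dots$ take values in a finite set $A$, with conditional laws given the past in a compact convex set $\mathcal Q$. Let $\hat P_N$ be the empirical law, and put $J(P)=\min_{Q\in\mathcal Q}\mathrm{KL}(P,Q)$. Then $\mathbb Ee^{NJ(\hat P_N)}\le(N+1)^{|A|}$.*

*Proof.* Fix a possible empirical law $P$. If $J(P)=\infty$, convexity implies that some point in the support of $P$ has zero mass under all of $\mathcal Q$. Then $P$ occurs with probability zero.

Otherwise, let $Q^*$ attain $J(P)$. Differentiating towards any $Q\in\mathcal Q$ gives $\sum_{y:P(y)>0}Q(y)P(y)/Q^*(y)\le1$. So $\prod_{n\le N}(P/Q^*)(Y_n)$, with the ratio set to zero outside the support of $P$, has mean at most one. It equals $e^{NJ(P)}$ on $\{\hat P_N=P\}$. Sum over the at most $(N+1)^{|A|}$ values of $P$. ∎

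Fix an environment, a best arm $j$, and a wrong arm $i$. Evaluate the left side of (3) at this $j$ and at $x=x_j$.

By concavity, the conditional law of each sample of arm $i$ lies in $\{\kappa\in\mathcal L:c(\kappa)\ge x_j\}$. By Lemma A.1(b), the conditional law of each block of arm $j$ lies in $\mathcal Q_{2^k}(x_j)$. Lemma E.1 therefore applies to both rounded sequences, which are independent.

For fixed counts $N_i=N$ and $b_{j,k}=b$, we have $n\ge\max(N,b)$. By Markov's inequality, (3) holds with these counts with probability at most
$$\frac\delta{3K2^k(N+1)^2(b+1)^2}.$$
The sum over $N,b\ge0$, $k\ge1$ and $i$ is at most $\delta$.

### E.2 Sample complexity

Fix $0<\zeta<V_\rho/2$. By Lemma A.3, the set $\Sigma^*=\{t\in\Sigma_K:G_1(\mu,t)\ge V_\rho-\zeta\}$ is compact and convex.

**The allocations approach $\Sigma^*$.** Call epoch $\ell$ *good* if $\mu\in\mathcal B_\ell$. By the Dvoretzky–Kiefer–Wolfowitz inequality, this fails with probability at most $2Ke^{-2\sqrt\ell}$.

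In a good epoch, the CDFs of every $\nu\in\mathcal B_\ell$ are within $2\ell^{-1/4}$ of those of $\mu$ on $A_\ell$. These deterministic neighbourhoods shrink weakly to $\mu$. Apply lower-semicontinuity of $G_1(\cdot,t^*)$ at an optimal $t^*$. For all large good epochs, the chosen pair satisfies
$$G_i(\mu,t)\ge\inf_{\nu\in\mathcal B_\ell}G_i(\nu,t)\ge V_\rho-\zeta.$$
For $i\ne1$, the choice $j=1$, $x=c_1$ gives $G_i(\mu,\cdot)=0$. Hence $i=1$ and $t\in\Sigma^*$.

After $R$ epochs, $n=R^2/2+O(KR)$. If all epochs in $[\sqrt R,R]$ are good, convexity puts $(N_a/n)_a$ within $O(K/R)$ of $\Sigma^*$.

**One scale suffices.** For $t\in[0,1]^K$ and laws $P=(p_1,P_2,\dots,P_K)$ on the rounded alphabets, put
$$F_k(P,t)=\min_{j\ne1}\min_x\{t_1u_k(p_1,x)+t_j2^{-k}d_k(P_j,x)\}.$$
This function is l.s.c. At the true rounded laws it increases to $G_1(\mu,t)$, by Lemma A.2 and (M). Applying (M) on $\Sigma^*$, we find one $k$ for which $F_k>V_\rho-2\zeta$ throughout $\Sigma^*$. By compactness, this persists for $P$ near the true rounded laws and $t$ near $\Sigma^*$.

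For this $k$ and $i=1$, the left side of (3) equals $nF_k$ at the empirical laws, with $t_1=N_1/n$ and $t_j=2^kb_{j,k}/n$. Every arm has at least $R$ samples. Hoeffding's inequality, summed over the possible counts, puts the empirical laws in the required neighbourhood except with probability exponentially small in $R$.

Thus, for large $R$, the statistic exceeds $n(V_\rho-2\zeta)$ except with probability $O(Re^{-2R^{1/4}})$. The threshold is $\log(1/\delta)+O(\log n)$, with constants independent of $\delta$. Epoch $R+1$ uses $O(R+K)$ samples, and $\sum_RR^2e^{-2R^{1/4}}<\infty$. Therefore
$$\mathbb E_\mu\tau_\delta\le\frac{(1+o(1))\log(1/\delta)}{V_\rho-2\zeta}+O(1).$$
Letting $\zeta\to0$ completes the proof. ∎
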